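# Almost Everywhere Exact Penalization for Nonconvex Control Problems Under a Lie Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study augmented Lagrangian duality for nonconvex optimal control problems with bounded smooth dynamics, a compact control set, bounded Lipschitz costs, finitely many Lipschitz state constraints and an arbitrary closed target. We suppose that the Lie brackets of length at most $s$ span space-time at the initial point, but make no controllability or normality assumption. For almost every feasible choice of initial time, initial state and constraint levels, we prove that the constraint residual raised to the power $1/s$ is an exact penalty. For each fixed initial time, the same holds almost everywhere with an exponent depending only on $s$ and the dimensions. For every $s\ge2$, a $C^\infty$ example shows that $1/s$ cannot be increased.

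**Keywords** Augmented Lagrangian · Exact penalty representation · Nonconvex optimal control · Calmness · Lie rank condition

## 1 Introduction

The augmented Lagrangians of Rockafellar and Wets [1] provide a duality theory for nonconvex problems. Huang and Yang [2] allowed nonconvex augmenting functions, and Burachik, Iusem and Melo [3] treated general coupling functions on Hausdorff spaces. In [3], the two main questions are reduced to the behavior of the perturbation function $\beta$ at one point. Strong duality follows from lower semicontinuity of $\beta$ at $0$, and exact penalty representation amounts to a local lower estimate for $\beta$. Since $\beta$ is unknown, it remains to decide which problems satisfy such an estimate, and with which coupling function.

There are good answers for some classes of problems. Clarke [4] proved that a problem with finitely many inequality constraints is calm for almost every right-hand side. In finite dimensions, Sard-type theorems give generic constraint qualifications, see Spingarn and Rockafellar [5] and Bolte et al. [6]. The Łojasiewicz inequality gives exact penalties of fractional order for compact subanalytic problems, see Luo et al. [7]. These arguments do not cover optimal control, where there are equality constraints and infinitely many variables. Sard's theorem fails in infinite dimensions, as shown by Kupka [8].

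For control problems with terminal constraints, exactness has been proved under controllability or regularity hypotheses, see Gugat and Zuazua [9], Dolgopolik [10] and Abbasov [11]. Absence of a gap is usually derived from normality, see Palladino and Rampazzo [12]. For systems that can move in both directions along bracket-generating fields, Hölder estimates for the value function go back to Nagel et al. [13], see also Prandi [14]. For control-affine systems with quadratic cost, Barilari and Boarotto [15] proved regularity on an open dense set, which need not have full measure.

Here we replace controllability by the Lie rank condition at the initial point. This condition is checked by differentiating the data. It allows discontinuous value functions and positive duality gaps (Example 6.1). Under assumptions $H_1$–$H_3$ below and the rank condition of step $s$, we prove the following.

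- For almost every feasible choice of initial time, initial state and constraint levels, the penalty of order $1/s$ is exact. It penalizes the differential equation, the target and the state constraints together. Locally, the choices that need a penalty parameter larger than $r$ have measure $O(1/r)$ (Theorem 4.1).
- For every fixed initial time, the same holds with a positive order that depends only on $s$ and the dimensions (Theorem 4.2). We do not determine the best order in this case.
- For each $s\ge2$, there is a $C^\infty$ problem for which every order above $1/s$ fails on a set of initial states of positive measure, even if a linear multiplier term is added (Theorem 6.1).

Thus the non-Lipschitz couplings admitted in [2, 3] are sufficient, and in general necessary, for almost everywhere dual attainment in this class. The main tool is Theorem 3.1, which extends the monotonicity argument behind Clarke's theorem from coordinate directions to noncommuting vector fields.

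Section 2 describes the problem and its dual. Section 3 contains the geometric estimates, and Sect. 4 the exact penalty theorems. Section 5 gives rates for sub-optimal paths. The examples are in Sect. 6.

## 2 Statement of the Problem and Basic Assumptions

Fix $T>0$. Given $\theta=(t_0,\xi,a)\in[0,T)\times\mathbb R^n\times\mathbb R^m$, where $m\ge0$, let $X$ be the set of pairs $(x,u)$ with $x:[t_0,T]\to\mathbb R^n$ continuous and $u:[t_0,T]\to U$ measurable. We minimize
$$J(x,u):=\psi(x(T))+\int_{t_0}^T L(t,x(t),u(t))\,dt$$
over $X$, subject to
$$\dot x=F(t,x,u),\quad x(t_0)=\xi,\quad x(T)\in S,\quad \max_{t_0\le t\le T}h_i(t,x(t))\le a_i\quad(1\le i\le m).\tag{1}$$
The infimum is denoted by $V(\theta)$, and $\theta$ is *feasible* iff $V(\theta)<\infty$. We assume throughout:

($H_1$) $U$ is a compact metric space, and $S\subset\mathbb R^n$ is nonempty and closed.

($H_2$) $F$ is $C^\infty$ in $(t,x)$. It and each of its $(t,x)$-derivatives are bounded and continuous on $\mathbb R^{1+n}\times U$.

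($H_3$) $L$ is bounded, continuous and uniformly Lipschitz in $x$; $\psi$ is bounded and Lipschitz; each $h_i$ is Lipschitz.

**Definition 2.1** A family of vector fields satisfies the *rank condition of step $s$* at a point iff its iterated Lie brackets of length at most $s$ span the whole space there. The fields themselves have length one. We denote by $\Theta_s$ the set of $\theta$ for which the fields
$$X_u(t,x):=(1,F(t,x,u)),\qquad u\in U,\tag{2}$$
satisfy this condition at $(t_0,\xi)$.

We dualize all the constraints, following [3]. Let $Z:=C([t_0,T];\mathbb R^n)\times\mathbb R^n\times\mathbb R^m$, with norm $\|z\|:=\|z_1\|_\infty+|z_2|+|z_3|_\infty$. The perturbation function $\beta(z)$ is the infimum of $J$ subject to
$$x(t)=\xi+\int_{t_0}^tF(\cdot,x,u)+z_1(t),\qquad x(T)+z_2\in S,\qquad h(t,x(t))\le a+z_3$$
for all $t$. The least norm of a perturbation that makes $(x,u)$ admissible is the *residual*
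$$\sigma(x,u):=\max_t\Big|x(t)-\xi-\int_{t_0}^tF(\cdot,x,u)\Big|+\operatorname{dist}(x(T),S)+\max_{i,t}\,(h_i(t,x(t))-a_i)_+ ,$$
which vanishes exactly when (1) holds. For $\alpha>0$, the coupling function $\rho(z,r):=-r\|z\|^\alpha$ yields the augmented Lagrangian and the dual function
$$\ell_\alpha(x,u,r):=J(x,u)+r\,\sigma(x,u)^\alpha,\qquad q_\alpha(r):=\inf_X\ell_\alpha(\cdot,\cdot,r).$$

**Definition 2.2** For feasible $\theta$, let $r_\alpha(\theta)$ be the least $r\ge0$ such that
$$J(x,u)+r\,\sigma(x,u)^\alpha\ge V(\theta)\quad\text{for all }(x,u)\in X,\tag{3}$$
with $r_\alpha(\theta):=\infty$ if there is none. The penalty of order $\alpha$ is *exact* at $\theta$ iff $r_\alpha(\theta)<\infty$.

**Remark 2.1** If $r>r_\alpha(\theta)$, then $\ell_\alpha\ge V(\theta)+(r-r_\alpha(\theta))\sigma^\alpha$. Hence $q_\alpha(r)=V(\theta)$, and the minimizers of $\ell_\alpha(\cdot,\cdot,r)$ are precisely the primal solutions. This is an exact penalty representation in the sense of [3, Definition 3.1]. Inequality (3) is equivalent to $\beta(z)\ge\beta(0)-r\|z\|^\alpha$ for all $z$. It remains true if some constraints, such as the differential equation, are enforced instead of penalized.

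## 3 Functions Monotone Along Vector Fields

In this section, $\{X_u\}_{u\in U}$ is any family of smooth vector fields on $\mathbb R^k$, indexed by a compact metric space. We assume that the fields and each of their derivatives are bounded and continuous on $\mathbb R^k\times U$.

A *path* is an absolutely continuous curve with $\dot\gamma=\pm X_{u(t)}(\gamma)$, where the control and the sign are measurable in $t$. Let $d(p,p')\in[0,\infty]$ be the infimum of the durations of paths from $p$ to $p'$, and let $B(p,\tau):=\{p':d(p,p')<\tau\}$. Clearly $|p-p'|\le C\,d(p,p')$.

A *word* is a composition of flows $e^{t_jX_{u_j}}$, and its duration is $\sum|t_j|$. It is *positive* iff all $t_j\ge0$. Words of sufficiently small duration have Jacobian determinant in $[1/2,2]$.

We write $|A|$ for Lebesgue outer measure, and $C$ for constants that may change from line to line. A statement holds *near* a compact set $K$ iff it holds for all $p$ in a neighborhood of $K$ and all $\tau$ in some interval $(0,\tau_0]$.

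For finite families, items (i) and (ii) of the next lemma are due to Nagel et al. [13]. Item (iii) is a scale-invariant form of Krener's theorem [16], related to the cone property in Carnot groups studied by Bellettini and Le Donne [17]. We need infinite families and universal constants, so we give a proof, based on Chen's iterated integrals [18].

**Lemma 3.1** *There exist $\varepsilon\in(0,1)$, $C_0$ and $M$, depending only on $k$ and $s$, with the following property. If the rank condition of step $s$ holds on a compact set $K$, then there is $\kappa>0$ such that, near $K$:*

(i) *$B(p,\tau)$ is open and contains $\{p':|p'-p|\le\kappa\tau^s\}$;*

(ii) *$|B(p,2\tau)|\le C_0|B(p,\tau)|$;*

(iii) *there is a positive word $\Phi$ of duration $\tau$, with at most $M$ factors, such that for all $p',p''\in B(p,\varepsilon\tau)$, every point of $B(\Phi(p''),\varepsilon\tau)$ is the image of $p'$ under a positive word of duration at most $2\tau$.*

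*Proof* All $O(\cdot)$ terms below are uniform for $p$ near $K$.

*Step 1: expansion of paths.* Fix $p$, and let $j(u)$ be the Taylor polynomial of $X_u$ at $p$ of order $s-1$. These polynomials span a space whose dimension $N$ is bounded in terms of $k$ and $s$. Choose $u_1,\dots,u_N$ maximizing $|\det(j(u_1),\dots,j(u_N))|$ in this space. By Cramer's rule, $j(u)=\sum_ic_i(u)j(u_i)$ with continuous coefficients satisfying $|c_i|\le1$.

Let $\mathcal A$ be the free associative algebra on $e_1,\dots,e_N$, modulo the monomials of degree greater than $s$. We give it the $\ell^1$ norm of the coefficients. Let $\mathfrak g$ be the Lie subalgebra generated by the $e_i$. Then $G:=\exp\mathfrak g$ is a connected Lie group, closed in $\mathcal A$. Let $\delta_\tau$ be the automorphism with $\delta_\tau e_i=\tau e_i$, and define a linear map $\pi:\mathcal A\to\mathbb R^k$ by
$$\pi(1):=p,\qquad \pi(e_{i_1}\cdots e_{i_l}):=(X_{u_{i_1}}\cdots X_{u_{i_l}}\mathrm{id})(p)\quad(l\le s).$$

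The *signature* of a path is the final value of the solution of $\dot g=\pm g\sum_ic_i(u(t))e_i$, $g(0)=1$. It belongs to $G$ and is multiplicative under concatenation. If the duration is at most $\lambda\tau$, then
$$\|\delta_{1/\tau}g-1\|\le e^{N\lambda}-1.\tag{4}$$

For $l\le s$, the vector $(X_{v_1}\cdots X_{v_l}\mathrm{id})(p)$ is a multilinear function of $j(v_1),\dots,j(v_l)$. Iterating the identity $\phi(\gamma(t))=\phi(p)+\int_0^t\pm(X_u\phi)(\gamma)$, we find that a path from $p$ with duration $O(\tau)$ and signature $g$ ends at
$$\pi(g)+O(\tau^{s+1}).\tag{5}$$
By the same multilinearity, the value at $p$ of any bracket of length at most $s$ is the image under $\pi$ of a bounded element of $\mathfrak g$. The rank condition and the compactness of $K$ therefore give a linear map $\iota:\mathbb R^k\to\mathfrak g$ with $\pi\circ\iota=\mathrm{id}$ and $\|\iota\|=O(1)$.

*Step 2: reaching points exactly.* Let $M:=\dim G$. There are indices $i_1,\dots,i_M$ such that the map
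$$t\mapsto\exp(t_1e_{i_1})\cdots\exp(t_Me_{i_M})\tag{6}$$
is a local diffeomorphism at some $t^0\in(0,\infty)^M$. This follows by Krener's induction. If a product with fewer factors is an immersion at a positive point, then some left-invariant field $e_i$ is not tangent to its image at a nearby point, because the $e_i$ generate $\mathfrak g$. Appending that factor with a small positive time raises the rank.

After a dilation, $\sum t^0_j=1$. Let $g_0$ be the image of $t^0$. On an open neighborhood $\mathcal O$ of $g_0$, the map (6) has a continuous right inverse $\mathbf t$ with positive components of sum less than $2$. Fix a compact neighborhood $\mathcal O'\subset\mathcal O$ of $g_0$. These objects depend only on $N$ and $s$. We claim that, for some $\kappa>0$ and all small $\tau$:

(∗) *Let $p'$ be the endpoint of a path from $p$ with duration at most $\tau$ and signature $g_1$. If $g\in\delta_\tau\mathcal O'$ and $|p^*-\pi(g_1g)|\le\kappa\tau^s$, then $p^*$ is the image of $p'$ under a positive word of duration less than $2\tau$.*

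Indeed, if $|\zeta|\le2\kappa\tau^s$, then $\|\delta_{1/\tau}\iota(\zeta)\|\le C\kappa$. So $\delta_{1/\tau}(g\exp\iota(\zeta))\in\mathcal O$ when $\kappa$ is small. Let $\Psi(\zeta)$ be the image of $p'$ under the word with successive controls $u_{i_1},\dots,u_{i_M}$ and times $\tau\,\mathbf t(\delta_{1/\tau}(g\exp\iota(\zeta)))$. The map $\Psi$ is continuous. Since $g_1g=1+O(\tau)$, (5) gives
$$\Psi(\zeta)=\pi(g_1g\exp\iota(\zeta))+O(\tau^{s+1})=\pi(g_1g)+\zeta+O(\tau^{s+1}).$$
For small $\tau$, the map $\zeta\mapsto\zeta+p^*-\Psi(\zeta)$ thus sends the ball $|\zeta|\le2\kappa\tau^s$ into itself. Brouwer's theorem proves (∗).

*Step 3: conclusion.* Let $\Phi$ be the word with times $\tau t^0$. In the situation of (iii), take $p^*\in B(\Phi(p''),\varepsilon\tau)$. Let $g_1,g_2,g_3$ be the signatures of paths of duration less than $\varepsilon\tau$ from $p$ to $p'$, from $p$ to $p''$, and from $\Phi(p'')$ to $p^*$. Put $g:=g_1^{-1}g_2(\delta_\tau g_0)g_3$. By (4), $g\in\delta_\tau\mathcal O'$ if $\varepsilon$ is small in terms of $N$ and $s$. By (5), $p^*=\pi(g_1g)+O(\tau^{s+1})$. So (∗) yields (iii).

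Next apply (∗) with $p'=\Phi^{-1}(p)$ and $g=\delta_\tau g_0=g_1^{-1}$. It shows that $|p^*-p|\le\kappa\tau^s$ implies $d(p,p^*)<3\tau$. After decreasing $\kappa$, this is the inclusion in (i). Openness follows by applying the inclusion at each point of the ball.

For (ii), let $\mathcal N$ be the set of finite products of factors $\exp(t_je_{l_j})$ with $\sum|t_j|<1/2$. It contains $\delta_{1/6}(g_0^{-1}\mathcal O)$, so it is a neighborhood of $1$ and generates $G$. By compactness, there are $f_1,\dots,f_I\in G$ such that every $g\in G$ with $\|g-1\|\le e^{2N}$ satisfies $gf_i\in\mathcal N$ for some $i$. Write each $f_i$ as a finite product of factors $\exp(te_l)$, and let $W_i$ be the corresponding word with times multiplied by $\tau$.

If $p'\in B(p,2\tau)$, then by (4) and (5) some $W_i(p')$ lies within Euclidean distance $O(\tau^{s+1})$ of a point of $B(p,\tau/2)$. By (i) at that point, $W_i(p')\in B(p,\tau)$. Hence $|B(p,2\tau)|\le2I\,|B(p,\tau)|$. Since $N$ takes finitely many values, $\varepsilon$, $C_0$ and $M$ can be chosen in terms of $k$ and $s$. □

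For a bounded function $w$, let $\operatorname{osc}(p,\tau)$ denote its oscillation on $B(p,\tau)$. Where balls are open, this is lower semicontinuous in $p$. The next proof adapts the classical volume estimate for porous sets, see Martio and Vuorinen [19], to an epigraph.

**Proposition 3.1** *Let $d$ be any metric on $\mathbb R^k$ with values in $[0,\infty]$ and $|p-p'|\le C\,d(p,p')$. Let $w:\mathbb R^k\to\mathbb R$ be bounded, let $K$ be compact, and let $c\in(0,1]$ and $\Lambda>0$. Suppose that near $K$:*

(a) *$B(p,\tau)$ is open and $|B(p,2\tau)|\le C_0|B(p,\tau)|$;*

(b) *there is $p'$ with $d(p,p')\le\tau$ and $w\le w(p)+\Lambda\tau$ on $B(p',c\tau)$.*

*Then there is $\mu\in(0,1]$, depending only on $C_0$ and $c$, such that $p\mapsto\sup_{0<\tau\le\tau_1}\tau^{-\mu}\operatorname{osc}(p,\tau)$ is integrable on $K$ for some $\tau_1>0$.*

*Proof* Give $\mathbb R^k\times\mathbb R$ the metric $\max\{d(p,p'),|\lambda-\lambda'|/\Lambda\}$. Its balls $\hat B$ have doubling constant $2C_0$. Let $E:=\{(p,\lambda):\lambda>w(p)\}$. If $(p,\lambda)\in E$ and $p'$ is as in (b), then $\hat B((p',\lambda+2\Lambda\tau),c\tau)\subset E$.

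Let $A_\tau$ be the set of points $P$ such that $\hat B(P,\tau)$ meets each of the three sets $E$, $E^c$ and $K\times[\inf w,\sup w]$. For small $\tau$, the sets $A_\tau$ are open, bounded and increasing in $\tau$.

For $P\in A_\tau$, there is $P'$ at distance less than $3\tau$ from $P$ with $\hat B(P',c\tau)\subset E$. Thus
$$\hat B(P',c\tau/2)\subset\hat B(P,4\tau)\setminus A_{c\tau/2}\subset A_{5\tau}\setminus A_{c\tau/2}.$$
Choose a maximal family of points $P_j\in A_\tau$ with disjoint balls $\hat B(P_j,4\tau)$. The balls $\hat B(P'_j,11\tau)$ cover $A_\tau$. By doubling, there is $C_1=C_1(C_0,c)$ with
$$|A_{c\tau/2}|\le|A_\tau|\le C_1\sum_j|\hat B(P_j',c\tau/2)|\le C_1\big(|A_{5\tau}|-|A_{c\tau/2}|\big).$$
Hence $|A_{c\tau/2}|\le\frac{C_1}{1+C_1}|A_{5\tau}|$. Iteration gives $|A_\tau|\le C\tau^{2\mu}$ for some $\mu=\mu(C_0,c)\in(0,1]$.

If $p\in K$ and $\lambda$ lies strictly between the infimum and the supremum of $w$ on $B(p,\tau)$, then $(p,\lambda)\in A_\tau$. Therefore $\int_K\operatorname{osc}(p,\tau)\,dp\le C\tau^{2\mu}$. Multiply by $\tau^{-\mu}$ and sum over $\tau=2^{-j}\tau_1$. The result follows because $\operatorname{osc}(p,\cdot)$ is nondecreasing. □

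When $w$ is monotone along the flows, up to a linear term, the exponent can be identified. No continuity or measurability of $w$ is assumed.

**Theorem 3.1** *Let the rank condition of step $s$ hold on a compact set $K$. Let $w:\mathbb R^k\to\mathbb R$ be bounded, and suppose that for some $\Lambda>0$*
$$w(e^{tX_u}p)\le w(p)+\Lambda t\qquad\text{for all }p\in\mathbb R^k,\ u\in U,\ t\ge0.\tag{7}$$
*Then there is $C$ such that, for all $r>0$,*
$$\Big|\Big\{p\in K:\ \sup_{p'\ne p}\frac{|w(p')-w(p)|}{|p'-p|^{1/s}}>r\Big\}\Big|\le\frac Cr.$$

*Proof* A finite subfamily satisfies the rank condition on a compact neighborhood $K_1$ of $K$, so we may assume that $U$ is finite. By (7) and Lemma 3.1(iii) with $p'=p''=p$, Proposition 3.1 applies on $K_1$, with $2\Lambda$ in place of $\Lambda$. So $w$ is continuous at almost every point of $K_1$, and hence measurable there.

For $h>0$, define
$$D_h(p):=\frac1h\sum_{u\in U}\big[w(p)-w(e^{hX_u}p)+\Lambda h\big].$$
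Each summand is nonnegative. Let $\chi\ge0$ be smooth, supported in the interior of $K_1$, and equal to $1$ in a neighborhood of $K$. A change of variables gives
$$\int\chi\,(w-w\circ e^{hX_u})=\int w\,\big(\chi-(\chi\circ e^{-hX_u})\det De^{-hX_u}\big)=O(h).$$
Consequently,
$$\int\chi D_h\le C\quad\text{for all small }h.\tag{8}$$

Fix $p\in K$ and a small $\tau$, and put $B:=B(p,\varepsilon\tau)$. Let $\Phi_+$ and $\Phi_-$ be the words given by Lemma 3.1(iii) for the families $\{X_u\}$ and $\{-X_u\}$. For $p',p''\in B$, (7) yields
$$w(\Phi_+p'')-2\Lambda\tau\le w(p')\le w(\Phi_-p'')+2\Lambda\tau.$$
Therefore
$$\operatorname{osc}(p,\varepsilon\tau)\le4\Lambda\tau+w(\Phi_-p'')-w(\Phi_+p'')\quad\text{for all }p''\in B.\tag{9}$$

The point $\Phi_-p''$ is joined to $\Phi_+p''$, through $p''$, by at most $2M$ forward arcs of total duration $2\tau$. For an arc from $\bar p$ to $e^{tX_u}\bar p$, put $l:=\lceil t/h\rceil$. Then (7) gives
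$$w(\bar p)-w(e^{tX_u}\bar p)\le w(\bar p)-w(e^{lhX_u}\bar p)+\Lambda lh\le h\sum_{j=0}^{l-1}D_h(e^{jhX_u}\bar p),$$
and all points in the last sum lie on the arc. For $h\le\tau$, it follows that $w(\Phi_-p'')-w(\Phi_+p'')$ is bounded by a sum of at most $(2M+2)\tau/h$ terms $hD_h(Wp'')$. Here each $W$ is a word of duration at most $\tau$, independent of $p''$, and $W(B)\subset B(p,2\tau)$.

Average (9) over $p''\in B$, and use the Jacobian bound and doubling. We obtain
$$\frac{\operatorname{osc}(p,\varepsilon\tau)}{\tau}\le4\Lambda+\frac C{|B(p,2\tau)|}\int_{B(p,2\tau)}D_h\qquad(0<h\le\tau\le\tau_1),\tag{10}$$
where $\tau_1$ is small and fixed.

Let $r>8\Lambda$, and let $E_{r,h}$ be the set of $p\in K$ such that $\operatorname{osc}(p,\varepsilon\tau)>r\tau$ for some $\tau\in[h,\tau_1]$. By (10), each such $p$ is the center of a ball of radius at most $2\tau_1$ on which the mean of $D_h$ is at least $r/C$. Vitali's covering lemma gives a disjoint subfamily whose fivefold enlargements cover $E_{r,h}$. By doubling and (8), $|E_{r,h}|\le C/r$, with $C$ independent of $h$.

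Let $h\downarrow0$. Outside a set of measure at most $C/r$, we have $\operatorname{osc}(p,\varepsilon\tau)\le r\tau$ for all $\tau\le\tau_1$. At such a point, Lemma 3.1(i) gives $|w(p')-w(p)|\le Cr|p'-p|^{1/s}$ whenever $|p'-p|\le\kappa(\varepsilon\tau_1)^s$. For the other $p'$, the same estimate follows from the boundedness of $w$. This proves the theorem for large $r$, and for the remaining $r$ it follows from $|K|<\infty$. □

**Remark 3.1** For the coordinate fields we have $s=1$, and Theorem 3.1 gives the almost everywhere calmness of monotone functions used by Clarke [4]. Functions of bounded variation in equiregular Carnot–Carathéodory spaces are approximately differentiable almost everywhere, see Don and Vittone [20]. That property does not suffice for exact penalization, which requires an estimate at every nearby point.

## 4 Strong Duality and Exact Penalty Representation

We return to problem (1) and the fields (2). Define $V$ by the same problem for $t_0<0$, and put $V:=\infty$ for $t_0\ge T$. Set
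$$b:=1+\sup|\psi|+T\sup|L|,\qquad w:=\max\{-b,\min\{V,b\}\}.$$
For $t_0\in[0,T)$ we have $|J|<b$. So $w\le V$ there, with equality at feasible parameters. Fix $\Lambda\ge1$ such that $|L|\le\Lambda$ and each $h_i$ is $\Lambda$-Lipschitz in time along all trajectories. Let $\mathbf 1:=(1,\dots,1)\in\mathbb R^m$.

We first reduce the infinite-dimensional perturbations to finite-dimensional ones.

**Lemma 4.1** *Let $\theta$ be feasible, $\alpha\in(0,1]$ and $R\ge0$. Suppose that*
$$w(t_0,\xi',a')\ge w(\theta)-R\,|(\xi',a')-(\xi,a)|^\alpha\quad\text{for all }(\xi',a').$$
*Then $r_\alpha(\theta)\le C(1+R)$, where $C$ does not depend on $\theta$ or $R$.*

*Proof* Take $(x,u)\in X$ with residual $\sigma$. If $\sigma\ge1$, then $J(x,u)\ge V(\theta)-2b\,\sigma^\alpha$.

Let $\sigma<1$. Solve $\dot y=F(t,y,u)$ backward in time, taking for $y(T)$ a point of $S$ nearest to $x(T)$. Gronwall's inequality gives $\|y-x\|_\infty\le C\sigma$. Hence
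$$|y(t_0)-\xi|\le C\sigma,\qquad h(t,y(t))\le a+C\sigma\mathbf 1,\qquad J(y,u)\le J(x,u)+C\sigma.$$
It follows that
$$J(x,u)\ge w(t_0,y(t_0),a+C\sigma\mathbf 1)-C\sigma\ge V(\theta)-C(1+R)\sigma^\alpha.\qquad\square$$

**Theorem 4.1** *Assume $H_1$–$H_3$. For every compact $K\subset\Theta_s$, there is $C$ such that*
$$\big|\{\theta\in K:\ V(\theta)<\infty,\ r_{1/s}(\theta)>r\}\big|\le C/r\qquad\text{for all }r>0.$$
*In particular, the penalty of order $1/s$ is exact at almost every feasible $\theta\in\Theta_s$.*

*Proof* On $\mathbb R^{1+n}\times\mathbb R^m$, consider the fields $(-X_u,\Lambda\mathbf 1)$, $u\in U$, together with the coordinate fields $\partial/\partial a_i$. This family satisfies the rank condition of step $s$ on $K$.

A process satisfying (1) can be preceded by an arc of duration $t$ with constant control $u$. This adds at most $\Lambda t$ to the cost, and $h\le a+\Lambda t\mathbf 1$ on the new arc. Therefore
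$$V\big(e^{-tX_u}(t_0,\xi),\,a+\Lambda t\mathbf 1\big)\le V(t_0,\xi,a)+\Lambda t.$$
Also, $V$ is nonincreasing in each $a_i$. Truncation preserves these inequalities, so $w$ satisfies (7) for the enlarged family. Theorem 3.1 and Lemma 4.1 give the estimate. The last assertion follows because $\Theta_s$ is a countable union of compact sets. □

Theorem 4.1 allows a null set of exceptional initial times. At the price of a possibly smaller order, every initial time can be treated.

**Theorem 4.2** *There is $\alpha_0\in(0,1]$, depending only on $n$, $m$ and $s$, with the following property. Assume $H_1$–$H_3$, and fix any $t_0\in[0,T)$. For every compact $K$ with $\{t_0\}\times K\subset\Theta_s$, there is $C$ such that*
$$\big|\{(\xi,a)\in K:\ V(t_0,\xi,a)<\infty,\ r_{\alpha_0}(t_0,\xi,a)>r\}\big|\le C/r\qquad\text{for all }r>0.$$
*In particular, the penalty of order $\alpha_0$ is exact for almost every $(\xi,a)$ such that $(t_0,\xi,a)\in\Theta_s$ is feasible.*

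*Proof* Let $d$ be the distance of the fields (2) on $\mathbb R^{1+n}$. Put $d_0(\xi,\xi'):=d((t_0,\xi),(t_0,\xi'))$, with balls $B_0$. We apply Proposition 3.1 to $w(t_0,\cdot,\cdot)$ and the metric
$$\max\{d_0(\xi,\xi'),\ |a-a'|_\infty/\Lambda\}.\tag{11}$$
By Lemma 3.1(i), near $K$ its balls of radius $\tau$ are open and contain Euclidean balls of radius $\kappa\tau^s$, for some $\kappa>0$.

To check doubling, fix $u_0\in U$. The diffeomorphism $\Xi(t,\xi'):=e^{tX_{u_0}}(t_0,\xi')$ has Jacobian in $[1/2,2]$ for small $|t|$. With $p=(t_0,\xi)$, the triangle inequality gives
$$\Xi\big((-\tau,\tau)\times B_0(\xi,\tau)\big)\subset B(p,2\tau),\qquad B(p,\tau)\subset\Xi\big((-\tau,\tau)\times B_0(\xi,2\tau)\big).$$
Hence
$$4\tau|B_0(\xi,2\tau)|\le2|B(p,4\tau)|\le2C_0^3|B(p,\tau/2)|\le4C_0^3\tau|B_0(\xi,\tau)|.$$
So (11) has doubling constant $2^mC_0^3$.

We now check condition (b). It is trivial at infeasible parameters, where $w=b$. Otherwise, take a small $\tau<T-t_0$ and a process $(x,u)$ satisfying (1) with $J(x,u)\le V(\theta)+\tau$. Apply Lemma 3.1(iii) to the family $\{-X_u\}$ at $\bar p:=(t_0+\tau,x(t_0+\tau))$, with $p'=p''=\bar p$.

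A positive word of this family decreases the time coordinate by exactly its duration. Thus $\Phi(\bar p)=(t_0,\xi')$ for some $\xi'$ with $d_0(\xi,\xi')\le2\tau$. Moreover, every $\xi''\in B_0(\xi',\varepsilon\tau)$ can be steered to $x(t_0+\tau)$ during $[t_0,t_0+\tau]$. On this new initial arc, $h\le h(\bar p)+\Lambda\tau\mathbf 1\le a+\Lambda\tau\mathbf 1$. Continuing with $(x,u)$, we obtain
$$V(t_0,\xi'',a'')\le V(\theta)+(2\Lambda+1)\tau\quad\text{whenever }\xi''\in B_0(\xi',\varepsilon\tau),\ a''\ge a+\Lambda\tau\mathbf 1.$$
This holds on the ball of radius $\varepsilon\tau$ centered at $(\xi',a+2\Lambda\tau\mathbf 1)$, whose center is within $2\tau$ of $(\xi,a)$. So (b) holds with $c=\varepsilon/2$, and with $\Lambda+1$ in place of $\Lambda$.

Proposition 3.1 now gives $\mu=\mu(n,m,s)$. Put $\alpha_0:=\mu/s$. By the Euclidean ball inclusion and the boundedness of $w$, the hypothesis of Lemma 4.1 holds almost everywhere on $K$ with $\alpha=\alpha_0$ and an integrable $R=R(\xi,a)$. Markov's inequality completes the proof. □

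**Remark 4.1** At the parameters covered by these theorems, $\beta$ is lower semicontinuous at $0$. This is the hypothesis on $\beta$ in the strong duality theorem [3, Theorem 3.2]. It matters here that [3] requires it at one point only, since it can fail at other parameters (Example 6.1).

**Remark 4.2** The proofs modify controls only by inserting finitely many constant pieces. Both theorems therefore remain valid if $X$ is restricted to piecewise constant controls. They apply in particular to switching systems, where $U$ is finite and primal solutions often do not exist.

## 5 Sub-optimal Path

Convergence of sub-optimal paths is proved in [3, Theorem 4.1] under a compactness assumption. Inequality (3) gives rates for residuals and values without compactness, also for penalties of higher order.

**Proposition 5.1** *Let $\theta$ be feasible, and suppose that $r_\alpha(\theta)\le r_*$ with $r_*\in(0,\infty)$. Let $\nu\ge\alpha$ and $r>0$. Suppose that $\ell_\nu(x_r,u_r,r)\le q_\nu(r)+\varepsilon_r$, and put $\sigma_r:=\sigma(x_r,u_r)$. Then $-r_*\sigma_r^\alpha\le J(x_r,u_r)-V(\theta)\le\varepsilon_r$, and:*

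(i) *if $\nu=\alpha$ and $r>r_*$, then $\sigma_r^\alpha\le\varepsilon_r/(r-r_*)$;*

(ii) *if $\nu>\alpha$, then*
$$0\le V(\theta)-q_\nu(r)\le r_*\Big(\frac{r_*}r\Big)^{\frac\alpha{\nu-\alpha}},\qquad\sigma_r\le\max\Big\{\Big(\frac{2r_*}r\Big)^{\frac1{\nu-\alpha}},\Big(\frac{2\varepsilon_r}r\Big)^{\frac1\nu}\Big\}.$$

*Proof* By (3) and weak duality,
$$V(\theta)-r_*\sigma_r^\alpha+r\sigma_r^\nu\le J(x_r,u_r)+r\sigma_r^\nu\le V(\theta)+\varepsilon_r.$$
This gives the bounds on $J$ and $\sigma_r$. Also, $V(\theta)-q_\nu(r)\le\sup_{t\ge0}(r_*t^\alpha-rt^\nu)$. For $\nu>\alpha$, the last expression is positive only when $t^{\nu-\alpha}<r_*/r$, which gives the bound on the gap. □

By Theorem 4.1, the quadratic penalty therefore has gap $O(r^{-1/(2s-1)})$ at almost every feasible $\theta\in\Theta_s$.

## 6 Examples and Optimality of the Order

A classical chattering example shows that an exceptional set is unavoidable.

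**Example 6.1** Let $\dot x_1=u\in[-1,1]$, $\dot x_2=x_1^2$, $L=1-u^2$, $\psi=0$ and $S=\{x_2\le0\}$, with the dynamics cut off far from the origin. At $\xi=0$, the rank condition of step $3$ holds. Only $u=0$ is feasible, so $V=T-t_0$. Rapid switching between $\pm1$ gives $J=0$ and $\sigma\to0$. Thus there is a duality gap for every order $\alpha$.

We now show that the order in Theorem 4.1 is optimal. Encoding digit expansions in smooth data is an idea familiar from counterexamples to Sard's theorem, such as [8]. Here the digits are placed in a nilpotent group, so that the bracket-generating controls cannot smooth out the value function.

**Theorem 6.1** *For every $s\ge2$, there are a problem satisfying $H_1$–$H_3$, with $C^\infty$ data, $U$ finite, $S$ a line, $m=0$ and $T=2$, and a set $A\subset\mathbb R^{s+2}$ of positive measure, with the following property. Every $\theta\in[0,1)\times A$ is feasible and belongs to $\Theta_s$, and there are exact trajectories $(x^k,u^k)$ starting from $\theta$, with residuals $\sigma_k\downarrow0$, such that*
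$$\frac{V(\theta)-J(x^k,u^k)}{\sigma_k^\alpha}\to\infty\qquad\text{for every }\alpha>1/s.$$

*Proof* *Step 1: the group.* Let $H\cong\mathbb R^{s+1}$ consist of the pairs $(v,P)$, where $v\in\mathbb R$ and $P$ is a polynomial with coefficients $P_0,\dots,P_{s-1}$. The product
$$(v,P)(\tilde v,\tilde P):=(v+\tilde v,\ P(\cdot+\tilde v)+\tilde P)$$
makes $H$ a nilpotent group with neutral element $0$, and Lebesgue measure is left-invariant. The dilations $\delta_\tau(v,P):=(\tau v,\tau^sP(\cdot/\tau))$ are automorphisms. The element $e:=(0,1/2)$ is central, and multiplication by it adds $1/2$ to $P_0$.

The left-invariant fields
$$Y_1:=\partial_v+\sum_{i=1}^{s-1}iP_i\,\partial_{P_{i-1}},\qquad Y_2:=\partial_{P_{s-1}}$$
satisfy the rank condition of step $s$. Let $d_H(y,y')$ be the infimum of $\int(|u_1|+|u_2|)$ over the curves from $y$ to $y'$ with velocity $u_1Y_1+u_2Y_2$. This distance is left-invariant and homogeneous of degree one under $\delta_\tau$. For $Q:=[0,1)^{s+1}$, there is $c>0$ with
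$$d_H(y,y')\ge c\min\{1,|y-y'|\}\qquad(y\in Q,\ y'\in H).\tag{12}$$
The left translates of $Q$ by the elements of $\Gamma:=\mathbb Z^{s+1}$ partition $H$. To find the translate containing a given point, determine first the integer part of $v$, and then the coefficients from the highest degree down.

*Step 2: digits.* Put $\tau_k:=2^{-k^2}$ and $\eta_k:=2^{-k}$, so that $\tau_k/\tau_{k-1}=2\eta_k^2$. We use indices $k\ge k_0$, with $k_0$ large. Let
$$Q_k:=[\eta_k,1-\eta_k]^{s+1},\qquad Q_k^0:=Q_k\cap\{P_0\le1/2-\eta_k\},\qquad Q_k^1:=Q_k^0\,e\subset Q_k,$$
$$D_k^0:=\{g\in\delta_{\tau_k}\Gamma:\ g\,\delta_{\tau_k}Q\subset\delta_{\tau_{k-1}}Q_k^0\},\qquad D_k^1:=D_k^0\,\delta_{\tau_{k-1}}e,\qquad D_k:=D_k^0\cup D_k^1.$$
The tiles $g\,\delta_{\tau_k}Q$, $g\in D_k$, are disjoint, and comparison of volumes gives $\#D_k\le2^{Ck}$.

Right multiplication by an element of $\delta_{\tau_k/\tau_{k-1}}\overline Q$, or by its inverse, moves the points of a bounded set by $O(\eta_k^2)$. This has two consequences. First, the tiles fill a fraction at least $1-C\eta_k$ of $\delta_{\tau_{k-1}}Q$. Second, $Q_k\,\delta_{\tau_k/\tau_{k-1}}\overline Q\subset Q$. By nested compact sets, the latter implies
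$$g_i\in\delta_{\tau_{i-1}}Q_i\ \text{ for all }i\ge k\quad\Longrightarrow\quad g_kg_{k+1}\cdots\ \text{ converges to a point of }\delta_{\tau_{k-1}}Q.\tag{13}$$

Since $\sum\eta_k<\infty$, the products $\zeta=g_{k_0}g_{k_0+1}\cdots$ with $g_k\in D_k$ form a set of positive measure. Define $j_k\in\{0,1\}$ by $g_k\in D_k^{j_k}$. The products with $j_k=0$ for all large $k$ form a null set. Let $A_0$ be the set of the remaining products, and let $A:=A_0\times\mathbb R$.

*Step 3: the control problem.* Choose smooth $1$-periodic maps $\gamma_k:\mathbb R\to\delta_{\tau_{k-1}}Q_k$ and $\lambda_k:\mathbb R\to[0,2]$ such that:

- for each $g\in D_k^j$, the pair $(\gamma_k,\lambda_k)$ takes the value $(g,j)$;
- wherever $\lambda_k<2$, we have $\gamma_k\in D_k^j$ for some $j\le\lambda_k$.

To construct them, divide the period into $2\,\#D_k$ equal intervals. On every second interval, $\gamma_k$ is a constant digit in some $D_k^j$, while $\lambda_k$ descends from $2$ to $j$ and returns to $2$. On the other intervals, $\lambda_k=2$ and $\gamma_k$ moves along a segment to the next digit. With fixed transition profiles, the $i$-th derivatives of $\gamma_k/\tau_{k-1}$ and $\lambda_k$ are $O(2^{Cik})$.

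Let $\chi$ be smooth, with all derivatives bounded, positive for $t<1$ and zero for $t\ge1$. Let $\chi_k$ and $\tilde\chi_k$ be rescaled copies of one nonnegative bump function, each of integral $1$, supported inside the first and second halves of $I_k:=[1+2^{-k},1+2^{1-k}]$, respectively. Put $c_k:=2^{-k^{3/2}}$.

The state is $(y,\omega)\in H\times\mathbb R$. We take $U:=\{-1,0,1\}^3$, $S:=\{0\}\times\mathbb R$, $\psi:=0$, and
$$\begin{aligned}
\dot y&=\chi(t)(u_1Y_1+u_2Y_2)(y)-\sum_k\tilde\chi_k(t)\,[\log\gamma_k(\omega/c_k)](y),\\
\dot\omega&=\Big(\chi(t)+\sum_kc_k\chi_k(t)\Big)u_3,\\
L&=\chi(t)(u_1^2+u_2^2)+\sum_k\tau_k\,\tilde\chi_k(t)\,\lambda_k(\omega/c_k).
\end{aligned}$$
Here $\log g$ is the left-invariant field whose time-one flow is right multiplication by $g$. It depends polynomially on $g$ and vanishes at $g=0$.

For bounded $y$, the derivatives of order $i$ of the $k$-th terms are
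$$O\big(c_k2^{(i+1)k}+\tau_{k-1}(2^{Ck}/c_k)^{i+1}\big),$$
which tends to zero as $k\to\infty$. So the data are $C^\infty$, also at $t=1$. For trajectories starting in $[0,1)\times\overline Q\times\mathbb R$, the component $y$ stays in a fixed bounded set. A cut-off outside a neighborhood of this set gives $H_2$ without changing these trajectories. The rank condition of step $s$ holds on $[0,1)\times\overline Q\times\mathbb R$.

Along any trajectory, $\omega$ has a constant value $\omega_k$ on the second half of $I_k$. Put $g_k':=\gamma_k(\omega_k/c_k)$ and $\lambda_k':=\lambda_k(\omega_k/c_k)$. Since $u_i^2=|u_i|$ on $U$,
$$y(1)=y(2)\,g'_{k_0}g'_{k_0+1}\cdots,\qquad J\ge d_H(y(t_0),y(1))+\sum_k\tau_k\lambda'_k,\tag{14}$$
with equality in the second relation if $u_1=u_2=0$.

The numbers $\omega_k/c_k$ can be prescribed arbitrarily modulo $1$. Indeed, choose representatives with $|\omega_k-\omega(1)|\le c_k/2$. Then $|\omega_k-\omega_{k+1}|\le c_k$, and this increment can be produced by $u_3$ on the first half of $I_k$.

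*Step 4: the optimal value.* Let $y(t_0)=\zeta\in A_0$, with digits $g_k\in D_k^{j_k}$. We claim that
$$V(\theta)=\sum_k\tau_kj_k.\tag{15}$$
Taking $u_1=u_2=0$ and $(g_k',\lambda_k')=(g_k,j_k)$ gives a feasible process with this cost.

Consider any feasible process, so that $y(1)=g'_{k_0}g'_{k_0+1}\cdots$. Whenever $g_i'=g_i$, we have $\lambda_i'\ge j_i$. If all digits agree, there is nothing more to prove. Otherwise, let $k$ be the first index with $g_k'\ne g_k$. Note that $\sum_{i\ge l}\tau_i\le2\tau_l$ for every $l$. By (14), it suffices to show that
$$d_H(\zeta,y(1))+\tau_k\lambda_k'\ge\tau_kj_k+2\tau_{k+1}.\tag{16}$$
The right-hand side is at most $2\tau_k$, so (16) holds if $\lambda_k'=2$. Otherwise $g_k'\in D_k^j$ for some $j\le\lambda_k'$, and there are two cases.

Suppose that $j\ne j_k$. Cancel the common digits on the left and apply $\delta_{1/\tau_{k-1}}$. By (13), the two points are sent into $Q_k^0$ and $Q_k^1$, which are $2\eta_k$ apart. By (12), $d_H(\zeta,y(1))\ge c\,\eta_k\tau_{k-1}\ge2\tau_k$, because $k_0$ is large.

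Suppose that $j=j_k$. Multiply on the left by $(g_{k_0}\cdots g_k)^{-1}$ and apply $\delta_{1/\tau_k}$. Then $\zeta$ is sent into $Q_{k+1}$. By (13) and the disjointness of the tiles, $y(1)$ is sent outside $Q$. Hence $d_H(\zeta,y(1))\ge c\,\eta_{k+1}\tau_k\ge2\tau_{k+1}$, while $\lambda_k'\ge j_k$.

Thus (16) holds in both cases, and (15) is proved.

*Step 5: failure of exactness.* Take one of the infinitely many $k$ with $j_k=1$. In the optimal process, replace $(g_k,1)$ by $(g_k(\delta_{\tau_{k-1}}e)^{-1},0)$. The cost decreases by $\tau_k$. Since $e$ is central, (14) gives $y(2)=\delta_{\tau_{k-1}}e$, so the residual is $\sigma_k=\tau_{k-1}^s/2$. Finally,
$$\tau_k/\sigma_k^\alpha\ge2^{\alpha s(k-1)^2-k^2}\to\infty\qquad\text{if }\alpha s>1.\qquad\square$$

**Remark 6.1** A continuous linear multiplier term contributes only $O(\sigma_k)=o(\tau_k)$ in Step 5. Hence no coupling $\langle z^*,z\rangle-r\|z\|^\alpha$ with $z^*\in Z^*$ and $\alpha>1/s$ gives an exact penalty representation for initial states in $A$. This covers the sharp and proximal Lagrangians of Rockafellar and Wets [1], even when only the terminal constraint is dualized.

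**Remark 6.2** Without the rank condition, no positive order is guaranteed. In the construction above, take $\chi\equiv0$ and replace the weights $\tau_k$ in $L$ by $\tilde\tau_k:=2^{-k^{7/4}}$. The data remain smooth. Now $y(1)=\zeta$, so the disjointness of the tiles forces $\lambda_k'=2$ at the first differing digit. Thus $V(\theta)=\sum\tilde\tau_kj_k$. Since $\tilde\tau_k/\sigma_k^\alpha\to\infty$ for every $\alpha>0$, no penalty of positive order is exact for initial states in $A$.
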